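# The Price of Reusing Data in Bayes Optimal Classification for Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes optimal classifier over decision trees is a weighted vote of rules, in which the same examples determine both the weight and the confidence of each rule. We ask how much it would gain if an oracle supplied the true confidences. With $C$ classes, uniform Dirichlet priors and at least $\gamma$ examples per leaf, we prove that the worst-case gain in expected log loss is exactly $\log(1+(C-1)/\gamma)$. The upper bound holds for every distribution, sample size, number of attributes and prior on such trees. The worst-case gain no longer vanishes with growing $\gamma$ if the posterior is tempered or the Dirichlet parameter is below one. It is unbounded if the leaf constraint ignores the test example. We show that the known itemset algorithm can count the test example by adding rules of frequency $\gamma-1$.

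## 1. Introduction

We investigate overfitting in the leaves of a Bayesian ensemble of decision trees. Nijssen (2008) showed that the average over all trees satisfying leaf constraints is a rule-based classifier, whose rules are itemsets $I$. After normalization, a rule that covers the test example $\vec x'$ has a weight $r(I)$, the posterior probability that it is a leaf. There are two ways to attach class probabilities to these rules.

The first way is to use the confidences $\hat\theta_c(I)$ estimated from the training data. This gives the *Bayes optimal prediction*
$$q_c=\sum_{I\subseteq\vec x'}r(I)\,\hat\theta_c(I).$$
The second way keeps the weights, but asks an oracle for the *true* confidences $\theta^*_c(I)$:
$$q^*_c=\sum_{I\subseteq\vec x'}r(I)\,\theta^*_c(I).$$

One would expect the oracle to help a great deal. A rule receives a large weight because it looks pure on the training data, and these same data then supply its confidence. Large leaves do not protect a single selected tree against this effect. If the labels are fair coins and there are enough noise attributes, some attribute separates the training set perfectly. The resulting tree has two leaves of size about $n/2$, yet its log loss exceeds that of the true confidences by $\frac12\log n-O(1)$. Buntine (1990) argued that Bayesian averaging counters overfitting, but Domingos (2000) observed that the average is often dominated by one overfitted tree.

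Existing theory offers two remedies. *Honest* trees estimate their leaves on separate data (Athey & Imbens, 2016; Wager & Athey, 2018; Bladt & Lemvig, 2026). Alternatively, one pays for the size of the hypothesis space. Wager and Walther (2015) make the same comparison as we do, for arbitrary forests on $m$ attributes. Under regularity conditions they obtain a uniform deviation of order $\sqrt{\log n\log m/\gamma}$, with a matching lower bound. Aggregation bounds likewise pay the logarithm of the number of hypotheses (Catoni, 2004; Høgsgaard et al., 2026). Results on posterior concentration assume a well-specified model and particular priors (Coram & Lalley, 2006; Ročková & van der Pas, 2020).

We show that the Bayes optimal classifier needs neither remedy. For uniform Dirichlet priors, the test label $y'$ satisfies
$$\mathbb E\,\frac{q^*_{y'}}{q_{y'}}\le 1+\frac{C-1}{\gamma},\tag{1}$$
with no assumption on the distribution and no dependence on $n$, $m$ or the number of trees. The leaf sizes here include the test example. We also determine the exact worst-case gain in log loss for every symmetric Dirichlet prior. For two classes, we show that the Bayesian weighting of trees is essentially the only one that minimizes this gain.

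For a single leaf, (1) is the classical guarantee for Laplace's rule (Catoni, 2004; Mourtada & Gaïffas, 2022). Our proof combines its leave-one-out argument with the standard reweighting formula for leave-one-out posteriors (Gelfand & Dey, 1994). The new point is that the resulting inequality is linear in the posterior, so it survives averaging over any number of trees. George (1986) exploited linearity in a similar spirit for Gaussian shrinkage estimators.

Section 2 fixes notation and Section 3 states the problem. Section 4 contains the upper bounds and the algorithm. Section 5 contains the lower bounds.

## 2. Preliminaries

We draw $N=n+1$ examples $(\vec x_k,y_k)$ independently from an arbitrary distribution on $\{0,1\}^m\times\{1,\dots,C\}$, where $C\ge2$. The first $n$ are the training data. The last is the test example $(\vec x',y')$. Expectations are over all $N$ examples, and logarithms are natural.

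As in Nijssen (2008), attribute $i$ gives rise to two items, $i$ and $\neg i$. A node of a tree is identified with the itemset of test outcomes on its path, and $I\subseteq\vec x$ means that $I$ covers $\vec x$. The leaves of a tree $T$ form the set $leaves(T)$, and $I(T,\vec x)$ is the leaf that covers $\vec x$.

The number of training examples of class $c$ covered by $I$ is $f_c(I)$. These counts form a vector $\vec f(I)$ with sum $f(I)$. The same counts over all $N$ examples are written $f^+_c(I)$, $\vec f^+(I)$ and $f^+(I)$.

A *table* $g$ assigns a class distribution $g(I)$ to every itemset. It may depend on the distribution of the data, but not on the sample. The main example is the table of true confidences,
$$\theta^*_c(I)=P(y=c\mid I\subseteq\vec x),$$
defined arbitrarily on itemsets of probability zero.

## 3. Problem Specification

A prior $\pi(T)$ on trees may depend on the $N$ attribute vectors. It is *symmetric* if it does not depend on their order; such priors are familiar from transductive learning (Catoni, 2007). For an integer $1\le\gamma\le N$, a *$\gamma$-prior* is a symmetric prior supported on trees in which every leaf has $f^+(I)\ge\gamma$.

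The uniform distribution on these trees is a $\gamma$-prior, with or without a depth limit. So is the size prior of Chipman et al. (1998) used by Nijssen, provided that its frequencies are taken over all $N$ examples. This proviso is our only change to Nijssen's model, which counts training examples alone. Theorem 6 shows that the change is needed. The test label is never used.

A *score* is a positive function $s$ of a vector of class frequencies. It determines tree weights, normalized to sum to one, and rule weights:
$$w(T)\propto\pi(T)\prod_{I\in leaves(T)}s(\vec f(I)),\qquad r(I)=\sum_{T:\,I\in leaves(T)}w(T).$$
The weights of the rules covering $\vec x'$ also sum to one.

A Dirichlet prior with parameter $(\alpha,\dots,\alpha)$ in each leaf gives the *Bayes score* and the estimated confidences
$$s_\alpha(\vec f)=\frac{\Gamma(C\alpha)}{\Gamma(C\alpha+f)}\prod_c\frac{\Gamma(\alpha+f_c)}{\Gamma(\alpha)},\qquad \hat\theta_c(I)=\frac{f_c(I)+\alpha}{f(I)+C\alpha}.$$
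For any score we define $q_c$ and $q^*_c$ as in Section 1, and
$$q^g_c=\sum_{I\subseteq\vec x'}r(I)\,g_c(I).$$
When $s=s_\alpha$, the vector $q$ is the Bayes optimal prediction.

The *gap* is the amount by which the oracle reduces the expected log loss, that is, $\mathbb E\log(q^*_{y'}/q_{y'})$. Our problem is to determine
$$\Delta(s,\alpha,\gamma)=\sup\ \mathbb E\log\frac{q^*_{y'}}{q_{y'}},$$
where the supremum is over all $n$, $m$, distributions and $\gamma$-priors. Since a $(\gamma+1)$-prior is also a $\gamma$-prior, $\Delta$ is nonincreasing in $\gamma$.

## 4. Solution Strategy

We fix the $N$ labeled examples and let each of them play the role of the test example in turn. Let $w^+$ be the tree weights computed with $\vec f^+$ in place of $\vec f$. For an example $k$ with leaf $I=I(T,\vec x_k)$, put
$$\rho_k(T)=\frac{s(\vec f^+(I)-\vec e_{y_k})}{s(\vec f^+(I))},\qquad p_k(T)=\frac{f^+_{y_k}(I)-1+\alpha}{f^+(I)-1+C\alpha},$$
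where $\vec e_c$ is the $c$-th unit vector.

Holding out example $k$ changes the counts of one leaf per tree, and leaves a symmetric prior unchanged. The tree weights become proportional to $w^+(T)\rho_k(T)$, and tree $T$ gives probability $p_k(T)$ to the label $y_k$. The ratio $q^g_{y'}/q_{y'}$ therefore equals
$$R_k=\frac{\sum_Tw^+(T)\,\rho_k(T)\,g_{y_k}(I(T,\vec x_k))}{\sum_Tw^+(T)\,\rho_k(T)\,p_k(T)}.\tag{2}$$
As the examples are exchangeable,
$$\mathbb E\,\frac{q^g_{y'}}{q_{y'}}=\mathbb E\,\frac1N\sum_{k=1}^NR_k.\tag{3}$$

Our bound is stated in terms of the constant
$$\kappa(\alpha,\gamma)=\begin{cases}1+\dfrac{(C-1)\alpha}{\gamma-1+\alpha},&\text{if }\alpha\ge1;\\[2ex]\dfrac1\alpha\left(1+\dfrac{\max(C\alpha-1,0)}{\gamma}\right),&\text{if }\alpha<1.\end{cases}$$

**Theorem 1.** *Let $s=s_\alpha$ and let $g$ be any table.*

*(a) For every $\gamma$-prior, $\mathbb E[q^g_{y'}/q_{y'}]\le\kappa(\alpha,\gamma)$.*

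*(b) For $\alpha\ge1$ and every symmetric prior, $\mathbb E[q^g_{y'}/q_{y'}]\le1+(C-1)\alpha\,\mathbb E[L]/N$, where $L=\sum_Tw^+(T)\,|leaves(T)|$.*

*Proof.* The Bayes score satisfies
$$\frac{s_\alpha(\vec f+\vec e_c)}{s_\alpha(\vec f)}=\frac{f_c+\alpha}{f+C\alpha}.$$
Hence $\rho_k(T)p_k(T)=1$, and the denominator of (2) equals one. Grouping the examples by leaf and class gives
$$\sum_kR_k=\sum_Tw^+(T)\sum_{I\in leaves(T)}S(I),$$
where
$$S(I)=\sum_{c:\,f^+_c(I)\ge1}g_c(I)\,f^+_c(I)\,\frac{f^+(I)-1+C\alpha}{f^+_c(I)-1+\alpha}.$$

Empty leaves contribute nothing, so let $F=f^+(I)\ge1$ and consider the function $t/(t-1+\alpha)$ on $1\le t\le F$. If $\alpha\ge1$, it is largest at $t=F$. As $\sum_cg_c(I)=1$, we obtain
$$S(I)\le F\left(1+\frac{(C-1)\alpha}{F-1+\alpha}\right)\le F+(C-1)\alpha.$$
If $\alpha<1$, the function is largest at $t=1$, and $S(I)\le(F-1+C\alpha)/\alpha$.

In both cases $S(I)\le\kappa(\alpha,\gamma)F$ whenever $F\ge\gamma$. The leaf sizes of every tree sum to $N$, so (a) and (b) follow from (3). $\square$

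Inequality (1) is the case $\alpha=1$, $g=\theta^*$. Because the table is arbitrary, the theorem has several further consequences.

**Corollary 1.** *Consider the Bayes optimal classifier with $\alpha=1$ and any $\gamma$-prior, and let $\varepsilon=(C-1)/\gamma$.*

1. *Re-estimating the confidences on independent data, of any size and by any method, reduces the expected log loss by at most $\log(1+\varepsilon)$.*
2. *The expected log loss is at most $H(y')+\log(1+\varepsilon)$, where $H$ denotes entropy. In particular, on pure noise the excess loss is at most $\varepsilon$.*
3. *If the most likely class has probability $1-\beta$, the expected error rate is at most $2\beta+\varepsilon$.*
4. *For all $t>0$, $P(q_{y'}\le t)\le C(1+\varepsilon)t$.*
5. *Let $T_1,\dots,T_K$ be drawn independently from $w$, and put $\bar q_c=\big(1+\sum_i\hat\theta_c(I(T_i,\vec x'))\big)/(K+C)$. Then*
$$\mathbb E\,\frac{q^g_{y'}}{\bar q_{y'}}\le(1+\varepsilon)\left(1+\frac{C-1}{K+1}\right).$$

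*Proof.* For 1, condition on the independent data and apply Jensen's inequality. For 2, let every $g(I)$ be the marginal class distribution and apply Jensen's inequality again.

For 3, let every $g(I)$ be concentrated on the most likely class $c$. An error on this class implies $q_c\le1/2$, so Theorem 1 gives $(1-\beta)+P(y'=c,\text{ error})\le1+\varepsilon$. The other classes add at most $\beta$.

For 4, take $g_c(I)=1/C$ and use Markov's inequality.

For 5, condition on the sample. The $K$ summands of $\bar q_c$ are independent, lie in $[0,1]$ and have mean $q_c$. By convexity, replacing them by Bernoulli variables can only increase $\mathbb E[1/\bar q_c]$. A binomial variable $Z$ with parameters $K$ and $q_c$ satisfies $\mathbb E[1/(1+Z)]\le1/((K+1)q_c)$. Hence $\mathbb E[1/\bar q_c]\le(K+C)/((K+1)q_c)$, and Theorem 1 applies. $\square$

Item 4 limits the harm in Domingos' scenario: one tree may dominate the posterior, but confidently wrong predictions remain rare for any number of attributes. By item 5, about $\gamma$ exact posterior samples preserve the guarantee up to a constant factor in the gap.

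For $\alpha=1$ there is a geometric explanation, which reaches beyond single trees. Let each hypothesis $T$ in a finite collection have a compact convex parameter set $\Omega_T\subseteq\mathbb R^{d_T}$ with nonempty interior, carrying the uniform prior. Assume that $P(c\mid\vec x,T,\Theta)$ is affine in $\Theta$ and positive in the interior of $\Omega_T$. This includes trees with soft splits, and forests that average the leaf distributions of their trees. As before, $w$ and $w^+$ are the posteriors given $n$ and $N$ examples, and $q$ is the Bayes optimal prediction.

**Theorem 2.** *For every symmetric prior and all fixed parameters $g_T\in\Omega_T$,*
$$\mathbb E\,\frac{\sum_Tw(T)\,P(y'\mid\vec x',T,g_T)}{q_{y'}}\le1+\frac1N\,\mathbb E\sum_Tw^+(T)\,d_T.$$

*Proof.* Fix $T$, and put $\ell_k(\Theta)=P(y_k\mid\vec x_k,T,\Theta)$ and $\Lambda=\prod_{k=1}^N\ell_k$. Integrals are over the uniform distribution on $\Omega_T$.

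We contract $\Omega_T$ towards $g_T$, as Blum and Kalai (1999) did for portfolios. The image lies inside $\Omega_T$, so for $0\le t<1$,
$$\int\Lambda((1-t)\Theta+tg_T)\,d\Theta\le(1-t)^{-d_T}\int\Lambda\,d\Theta.$$
The left side is a polynomial in $t$, and the two sides agree at $t=0$. Comparing their derivatives there gives
$$\sum_k\ell_k(g_T)\int\frac{\Lambda}{\ell_k}\,d\Theta\le(N+d_T)\int\Lambda\,d\Theta.$$

Multiply by $\pi(T)$, sum over $T$, and divide by $\sum_T\pi(T)\int\Lambda\,d\Theta$. The $k$-th term on the left becomes the ratio in the theorem with example $k$ held out. The right side becomes $N+\sum_Tw^+(T)d_T$. Exchangeability completes the proof. $\square$

It remains to compute $q$. A $\gamma$-prior depends on the test example, which suggests that the classifier must be retrained for each prediction. For the uniform prior this is unnecessary.

Let $\delta\ge1$ be the depth limit, and let $\mathcal F$ consist of the itemsets with $|I|\le\delta$ and $f(I)\ge\gamma$. For an item $i\in I$, the *sibling* $I^i$ is obtained by negating $i$. Algorithm 1 uses Nijssen's two recursions on a larger set of rules. The essential change is the threshold $\gamma-1$ in line 3.

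**Algorithm 1** Rule weights for the uniform $\gamma$-prior

> **input** $\mathcal F$, and $\vec f(I)$ for all $I\in\mathcal F$
>
> 1. **for** $J\in\mathcal F$ in order of decreasing size **do**
> 2. &emsp; $u[J]:=s_\alpha(\vec f(J))+\sum_{i:\,J\cup i,\,J\cup\neg i\in\mathcal F}u[J\cup i]\,u[J\cup\neg i]$, summing over attributes $i$
> 3. $\mathcal P^+:=\{\emptyset\}\cup\{I: f(I)\ge\gamma-1\text{ and }I^i\in\mathcal F\text{ for some }i\in I\}$
> 4. $v[\emptyset]:=1$, and $v[I]:=0$ for $I\notin\mathcal P^+$
> 5. **for** nonempty $I\in\mathcal P^+$ in order of increasing size **do**
> 6. &emsp; $v[I]:=\sum_{i\in I:\,I^i\in\mathcal F}u[I^i]\,v[I-i]$
>
> **output** the vote $s_\alpha(\vec f(I))\,v[I]\,\hat\theta_c(I)$ of each rule $I\in\mathcal P^+$ for each class $c$

**Theorem 3.** *For every $\vec x'$, the total votes of the rules covering $\vec x'$ are proportional to $(q_1,\dots,q_C)$ under the uniform $\gamma$-prior with depth limit $\delta$. Given tabulated gamma values, the algorithm needs $O(\delta C|\mathcal F|)$ arithmetic operations and itemset look-ups.*

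*Proof.* A tree in which $\vec x'$ reaches the leaf $I$ is specified by an ordering of $I$ and one subtree on each side branch of this path. No side branch covers $\vec x'$, so its leaves must satisfy $f\ge\gamma$. By induction, $u[J]$ sums the products of leaf scores over all such subtrees at $J$. The leaf $I$ does cover $\vec x'$, so it must satisfy $f(I)\ge\gamma-1$.

Distinguishing the last test on the path shows that $v[I]$ sums over all orderings and side branches. Hence $r(I)\propto s_\alpha(\vec f(I))v[I]$, with a constant that depends on $\vec x'$ but not on $I$.

Every term in lines 2 and 6 corresponds to a member of $\mathcal F$ and one of its items, so there are $O(\delta|\mathcal F|)$ terms and rules. The class frequencies of a new rule are $\vec f(I-i)-\vec f(I^i)$. $\square$

For the size prior, the factors of the nodes are multiplied in as in Nijssen's algorithm. Only the factors of itemsets covering $\vec x'$ depend on the test example. It therefore suffices to repeat the top-down pass on these itemsets when classifying.

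Compared with Wager and Walther (2015), our guarantee is of a weaker type: it is one-sided and holds in expectation. In return, it needs no assumptions on the attributes or the splits, and it tends to zero however slowly $\gamma$ grows. Høgsgaard et al. (2026) also use leave-one-out reweighting. They compete with the best hypothesis, which is a harder benchmark, but they need a bounded loss and a sufficiently high temperature, and they pay for the number of hypotheses.

## 5. Worst-Case Data

We now ask which ingredients of Theorem 1 are needed. As these are worst-case questions, we answer them by constructions rather than experiments.

- (Q1) Is the constant $\kappa$ optimal?
- (Q2) Would other tree weights do as well?
- (Q3) Must the test example be counted in the leaf constraint?

**Artificial Data.** One construction answers (Q1) and (Q2). It uses only classes 1 and 2. We write $s(a,b)$ for the score of a leaf with $a$ examples of class 1, $b$ of class 2 and no others, and we put
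$$p(t)=\frac{t-1+\alpha}{\gamma-1+C\alpha}.$$

**Lemma 1.** *Suppose that $s(a,b)=s(b,a)$ for all $a,b$. Let $1\le j\le\gamma$, and assume that $2j\ne\gamma$ or $s=s_\alpha$. Put*
$$A=j\,s(j-1,\gamma-j),\qquad B=(\gamma-j)\,s(j,\gamma-j-1),$$
*with $B=0$ if $j=\gamma$. Then*
$$\Delta(s,\alpha,\gamma)\ge\log\frac{A}{A\,p(j)+B\,p(\gamma-j)}.$$

*Proof.* We use the uniform $\gamma$-prior without a depth limit. The distribution has a parameter $M$. We first let $M\to\infty$ and then $N\to\infty$.

*The distribution.* There are $M$ *points* of class 1 and $M$ of class 2. A *block of type* $c\in\{1,2\}$ is a set of $\gamma$ points, of which $j$ have class $c$ and $\gamma-j$ have the other class. For each type $c$ and each block of that type we create $M$ attributes of type $c$. These equal 1 on the points of the block and 0 on all other points.

With probability $1-M^{-1/2}$, an example is a uniformly chosen point. Otherwise it is a *decoy*, whose type $c\in\{1,2\}$ is chosen uniformly. Its attributes of type $c$ are independent fair bits, and its other attributes are 0. Its label is $c$ with probability $1-1/N$, and the other class otherwise. Decoys will rarely be sampled, but they determine the true confidences.

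Let $G$ be the event that the $N$ examples are distinct points. Its complement has probability $O(N^2M^{-1/2})$. Any leaf of a tree with positive prior has at most $N$ items. If it covers $\vec x'$, then it also covers either a point with label $y'$, or decoys with label $y'$ of total probability at least $M^{-1/2}2^{-N-1}/N$. Thus
$$\log(q^*_{y'}/q_{y'})\ge\log q^*_{y'}\ge-O(N+\log M).$$
For fixed $N$, the complement of $G$ therefore contributes at least $-o(1)$ to the gap as $M\to\infty$.

*The trees.* On $G$, every attribute equals 1 on at most $\gamma$ examples. The positive child of every test must therefore be a leaf holding exactly the block of that attribute. So every tree with positive prior is a list: it removes a sequence of disjoint blocks from the sample, and ends in a last leaf with at least $\gamma$ examples.

A sequence of $\ell$ typed blocks is realized by $M^\ell$ trees with equal scores. As $M\to\infty$, the weights $w^+$ thus converge to a distribution $w^\infty$ on the longest sequences. This distribution depends only on the labels, and is invariant under permutations of the examples within a class.

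The leaf of a block of type $c$ covers points of total probability at most $\gamma/M$. It covers decoys of total probability at least $M^{-1/2}2^{-N-1}$, all of type $c$. Its true confidence in class $c$ therefore tends to $1-1/N$, and in the other class to $1/N$. The last leaf covers all but at most $N$ points, so both of its confidences tend to $1/2$.

Let $R^\infty$ be the value of (2) for the test example, with $w^\infty$ and these limiting confidences. We have shown that $\Delta\ge\mathbb E\log R^\infty$, where the labels are now independent fair coins. Moreover, $R^\infty\ge1/N$.

*The longest lists.* By Hoeffding's inequality, the class sizes $N_1,N_2$ are within $N^{2/3}$ of $N/2$, except with probability at most $2e^{-2N^{1/3}}$. Since $R^\infty\ge1/N$, the exceptional event contributes at least $-o(1)$, and we ignore it.

Suppose first that $2j\ne\gamma$. The nonsingular system
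$$jb_1+(\gamma-j)b_2=N_1,\qquad(\gamma-j)b_1+jb_2=N_2$$
has a solution with $b_c=N/(2\gamma)+O(N^{2/3})$. Rounding down and omitting one further block gives a list whose last leaf has at least $\gamma$ and fewer than $3\gamma$ examples. Every longest list therefore has a last leaf with fewer than $3\gamma$ examples. Its numbers of blocks of each type solve the system up to $O(1)$, so they are also $N/(2\gamma)+O(N^{2/3})$.

Suppose next that $2j=\gamma$. The longest lists then leave $O(N^{2/3})$ examples in the last leaf. The two types have the same blocks and the same scores, so the expected number of blocks of each type is again $N/(2\gamma)+O(N^{2/3})$.

*The ratio.* By the invariance of $w^\infty$, the test example lies

- in a block of type $y'$ with probability $j/\gamma+o(1)$;
- in a block of the other type with probability $(\gamma-j)/\gamma+o(1)$;
- in the last leaf with probability $o(1)$.

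In the last leaf, $\rho_Np_N$ is bounded independently of $N$: either this leaf has fewer than $3\gamma$ examples, or $s=s_\alpha$ and $\rho_Np_N=1$. The denominator of (2) therefore tends to
$$\frac{A\,p(j)+B\,p(\gamma-j)}{\gamma\,s(j,\gamma-j)}.$$
Blocks of type $y'$ alone contribute $A/(\gamma\,s(j,\gamma-j))-o(1)$ to the numerator. Taking the ratio proves the lemma. $\square$

We can now answer (Q1).

**Theorem 4.** *For all $C\ge2$, $\alpha>0$ and $\gamma\ge1$,*
$$\Delta(s_\alpha,\alpha,\gamma)=\log\kappa(\alpha,\gamma).$$

*Proof.* The upper bound follows from Theorem 1 and Jensen's inequality.

For the Bayes score, $A\,p(j)=j\,s(j,\gamma-j)$ and $B\,p(\gamma-j)=(\gamma-j)\,s(j,\gamma-j)$. Lemma 1 thus gives
$$\Delta\ge\log\frac{j}{\gamma\,p(j)}.$$
This equals $\log\kappa$ for $j=\gamma$ if $\alpha\ge1$, and for $j=1$ if $1/C\le\alpha<1$. If $\alpha<1/C$, take $j=1$ with a larger threshold $\gamma'$ and let $\gamma'\to\infty$. As $\Delta$ is nonincreasing in the threshold, we get $\Delta\ge\log(1/\alpha)=\log\kappa$. $\square$

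The worst-case gap is smallest at $\alpha=1$, and it tends to zero with growing $\gamma$ precisely when $\alpha\ge1$. For Jeffreys' prior, $\alpha=1/2$, it is at least $\log2$ at every leaf size.

To answer (Q2), we consider tempered scores $s_\alpha^\lambda$ and then arbitrary scores.

**Theorem 5.** *(a) Let $\alpha>0$ and $\gamma\ge1$. If $\lambda>1$, then $\Delta(s_\alpha^\lambda,\alpha,\gamma)=\infty$. If $0\le\lambda<1$, then*
$$\Delta(s_\alpha^\lambda,\alpha,\gamma)\ge\log\frac4{3+3^{\lambda-1}}>0.$$

*(b) Let $C=2$, and let $s$ treat the two classes symmetrically. Then $\Delta(s,1,\gamma)\ge\Delta(s_1,1,\gamma)$ for every $\gamma$. If equality holds for every $\gamma$, then $s/s_1$ depends only on the size of the leaf.*

*Proof.* (a) For $2j\ne\gamma$ and $j<\gamma$, the ratio in Lemma 1 is
$$\frac{j\,p(j)^{-\lambda}}{j\,p(j)^{1-\lambda}+(\gamma-j)\,p(\gamma-j)^{1-\lambda}}.$$
By monotonicity of $\Delta$, we may let $\gamma\to\infty$ with $j/\gamma\to a\in(0,1)$, $a\ne1/2$. The ratio then tends to
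$$\frac1{a+(1-a)^{2-\lambda}a^{\lambda-1}}.$$
For $\lambda>1$, let $a\to0$. For $\lambda<1$, take $a=3/4$.

(b) Here $p(t)=t/(\gamma+1)$. Lemma 1 with $j=\gamma$ gives $\Delta(s,1,\gamma)\ge\log(1+1/\gamma)$, which is the value for $s_1$.

Now let $0<j<\gamma$ and $2j\ne\gamma$. Replacing $j$ by $\gamma-j$ exchanges $A$ and $B$, so
$$\Delta(s,1,\gamma)\ge\log\frac{(\gamma+1)\max(A,B)}{jA+(\gamma-j)B}.$$
This exceeds $\log(1+1/\gamma)$ unless $A=B$. For $2j=\gamma$, the equality $A=B$ holds by symmetry.

Finally, $A=B$ says that $s(a,b)/(a!\,b!)$ takes the same value at $(j-1,\gamma-j)$ and at $(j,\gamma-j-1)$. If this holds for all $j$ and $\gamma$, then $s(a,b)/(a!\,b!)$ depends only on $a+b$. Since $s_1(a,b)=a!\,b!/(a+b+1)!$, the claim follows. $\square$

Part (b) singles out the marginal likelihood by a criterion that makes no Bayesian assumption about the data.

**The Leaf Constraint.** For (Q3) we return to the constraint of Nijssen (2008), which counts training examples only.

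**Theorem 6.** *Let $C=2$, $\alpha=1$, $\gamma\ge1$ and $0<\beta<1/2$. Consider the Bayes optimal classifier for the uniform prior on trees whose leaves all satisfy $f(I)\ge\gamma$. There is a sequence of distributions with $P(y=2)=\beta$ on which, as $n\to\infty$, the error rate tends to $1-\beta$ and the gap is at least $(1-\beta-o(1))\log n$.*

*Proof.* Class 1 consists of $M$ equally likely points. For every set of $\gamma$ such points, we create $M$ attributes that equal 1 exactly on that set. Class 2 consists of one point, on which all attributes are 0.

Fix $n$ and let $M\to\infty$. With probability $1-O(n^2/M)$, the examples of class 1 are distinct. Since $q^*_{y'}\ge\min(\beta,(1-\beta)/M)$ always holds, the remaining event contributes at least $-o(1)$ to the gap.

As in Lemma 1, the admissible trees are lists, which now remove blocks of *training* examples of class 1. The weights concentrate on the longest lists. The test example belongs to none of the removed blocks, so it reaches the last leaf. The true confidences of that leaf tend to $(1-\beta,\beta)$, and hence $\mathbb E\log q^*_{y'}\ge-\log2-o(1)$.

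Suppose that there are $n_2\ge\max(\gamma,\beta n/2)$ training examples of class 2; this has probability tending to one with $n$. The longest lists then leave fewer than $\gamma$ training examples of class 1 in the last leaf. In the limit $M\to\infty$, we get
$$q_1\le\frac{\gamma}{n_2+2}\le\frac{2\gamma}{\beta n}.$$
For large $n$, class 2 is therefore predicted, and a test example of class 1 incurs a loss of at least $\log n-O(1)$. Choosing $M$ sufficiently large for each $n$ proves both claims. $\square$

On the same distributions, Corollary 1 bounds the error rate under the uniform $\gamma$-prior by $2\beta+1/\gamma$. For small $\beta$ and large $\gamma$, counting the test example thus turns an error rate close to one into an error rate close to zero.

## 6. Conclusions

With uniform Dirichlet priors, and with the test example counted in the leaf constraint, the Bayes optimal classifier can safely use the same data to weigh its rules and to estimate their confidences. The worst-case price is exactly $\log(1+(C-1)/\gamma)$, however large the space of trees. A tempered posterior, a smaller Dirichlet parameter, or a constraint on the training examples alone each destroys this guarantee.

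The comparison concerns expected log loss with the rule weights held fixed. It does not show that the posterior finds the best trees. Our lower bounds also use very many attributes, and we have not measured how often these failures occur on real data.
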